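# ALMOST OPTIMAL RISK SENSITIVE ADAPTIVE CONTROL OF MARKOV PROCESSES: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete time controlled Markov process with an unknown parameter and a long run risk sensitive cost is considered. The parameter and control sets are compact, the running cost is bounded and continuous, and the transition density with respect to a probability measure is bounded, continuous and positive. Duncan, Pasik-Duncan and Stettner showed that an almost optimal adaptive control is obtained by trying finitely many control functions up to a nonrandom time and then keeping one of them, selected from the observed costs or from discretized maximum likelihood estimates. A short, self-contained proof is given for both selection rules. The control functions can be taken continuous when the control set is path connected. No Bellman equation, invariant measure or large deviations theorem is used, and the original assumption of comparable densities or a small risk factor is not needed.

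**Key words:** adaptive control, risk sensitive cost, controlled Markov processes, maximum likelihood.

## 1. INTRODUCTION

Let $E$ be a separable metric space that is locally compact or complete, so that every probability measure on $E$ is tight. Let $A$ and $U$ be compact metric spaces. The process $(X_t)$ starts at $x\in E$ and moves at time $t$ according to $P^{\alpha v_t}(X_t,\cdot)$. Here $\alpha\in A$ is a parameter, and the control $v_t\in U$ is measurable with respect to $\mathcal F_t=\sigma(X_0,\dots,X_t)$. For a bounded continuous $c:E\times U\to\mathbb R$ and a risk factor $\gamma>0$, let $\lambda_\alpha$ be the infimum over all controls of

$$
\limsup_{t\to\infty}\frac1t\log \mathbf E_x^\alpha\exp\Big(\sum_{i=0}^{t-1}\gamma c(X_i,v_i)\Big). \tag{1}
$$

The subject of this paper is the following problem from [6].

*Given $\varepsilon>0$ and $x\in E$, construct a control $(v_t)$ and a nonrandom time $T$ such that, whatever the true parameter $\alpha\in A$,*

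$$
\limsup_{t\to\infty}\ \mathbf E_x^{\alpha}\,\frac1t\log \mathbf E_x^{\alpha}\Big[\exp\Big(\sum_{i=0}^{t-1}\gamma c(X_i,v_i)\Big)\Bigm|\mathcal F_T\Big]\le\lambda_{\alpha}+\varepsilon . \tag{2}
$$

Duncan, Pasik-Duncan and Stettner [6, Theorems 5 and 6] gave two solutions, which develop their work on average costs [4], [5]. Besides the assumption (A1) below, they require one of two further hypotheses. The first, (A2), bounds the ratios of the transition densities. The second, (A3) with (A4), combines uniform ergodicity, a small risk factor and a condition on compact sets. Their proof solves the Bellman equation by the span contraction method of [1], [2], discretizes the state space, and studies the invariant measures. It then uses large deviations bounds for empirical distributions that are uniform in the parameter.

Here both solutions are obtained from (A1) alone, for every $\gamma>0$. The form of the two procedures is that of [6]. Only the rules for choosing their constants are changed, so that they no longer refer to invariant measures.

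In Section 2 it is shown directly that the logarithmic cost over $n$ steps differs from $n$ times the long run cost by a bounded amount. This yields a finite family of almost optimal control functions. In Section 3 the same bound is applied to the conditional mean of the exponential cost of a block of steps. Since the bound holds wherever the block starts, the distribution of the states is irrelevant, and Chebyshev's inequality justifies the first procedure. In Section 4 the resulting estimator of the cost serves as a test between parameters, and this justifies the second procedure.

Several devices come from earlier work. Splitting a kernel into a part that is minorized on a compact set and a small remainder is familiar for uncontrolled Feynman–Kac semigroups [7]. Continuity of the long run cost is deduced from a finite horizon approximation as in [6] and [10], where that approximation comes from the multiplicative Poisson equation. The minimum of normalized iterates in Proposition 1 is a device of nonlinear Perron–Frobenius theory [8]. Block estimators of the form (7) go back at least to [3]. Lemma 5 combines Wald's covering argument [11] with the classical relation between tests and Hellinger affinities [9]. No result of these papers is assumed.

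## 2. RISK SENSITIVE COSTS AND THEIR DEPENDENCE ON THE PARAMETER

Throughout, $P^{\alpha v}(x,dy)=p(x,y,\alpha,v)\,\eta(dy)$ for a fixed probability measure $\eta$, and the following is assumed.

**(A1)** The function $p$ is continuous, bounded and strictly positive on $E\times E\times A\times U$.

**Remark.** Let $X_{t+1}=f(X_t,\alpha,v_t)+\xi_t$ in $\mathbb R^d$, where $f$ is bounded and continuous and the $\xi_t$ are independent standard Gaussian vectors. Then (A1) holds with $\eta=N(0,2I)$. Such models are covered in [6] for small $\gamma$.

Put $M=\sup p\ge1$. Adding a constant to $c$ shifts both sides of (2), and all the cost estimates below, by the same amount. It is therefore assumed that $0\le\gamma c\le C$ for some $C>0$, and $b=e^C$.

A *control function* is a Borel map $u:E\to U$; it is used by setting $v_t=u(X_t)$. For bounded Borel $f\ge0$ define

$$
Q_\alpha f(x,v)=e^{\gamma c(x,v)}\int f(y)\,p(x,y,\alpha,v)\,\eta(dy),
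$$

$$
S^u_\alpha f(x)=Q_\alpha f(x,u(x)),\qquad S_\alpha f(x)=\min_{v\in U}Q_\alpha f(x,v).
$$

By bounded convergence $Q_\alpha f$ is continuous, and hence so is $S_\alpha f$. The operators $S^u_\alpha$ and $S_\alpha$ are monotone and positively homogeneous. Successive conditioning gives, for every control,

$$
\mathbf E^\alpha_x\exp\Big(\sum_{i=0}^{n-1}\gamma c(X_i,v_i)\Big)\ge (S_\alpha)^n1(x), \tag{3}
$$

and the left-hand side equals $(S^u_\alpha)^n1(x)$ when $u$ is used.

**LEMMA 1.** *There is a constant $L$, independent of $\alpha$ and $u$, with the following property. If $S$ is $S_\alpha$ or $S_\alpha^u$, then for some $\lambda(S)\in[0,C]$*

$$
|\log S^n1(x)-n\lambda(S)|\le L\qquad\text{for all } x\in E,\ n\ge1. \tag{4}
$$

**Proof.** Choose a compact set $W$ with $\eta(E\setminus W)\le1/(2bM)$. Every transition measure gives $W$ mass at least $1/2$. Let $a>0$ be the minimum of $p$ on $W\times W\times A\times U$.

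Write $f_n=S^n1$. Since $1\le S1\le b$, it follows that $f_n\le f_{n+1}\le bf_n$. Fix $n$ and put $s=\sup f_n$ and $I=\int_Wf_n\,d\eta$. Then

$$
s\le\sup f_{n+1}\le bM\int f_n\,d\eta\le bMI+s/2,
$$

so $I\ge s/(2bM)$. Moreover $f_{n+1}\ge aI$ on $W$, and therefore $b^2f_n\ge f_{n+2}\ge aI/2$ on all of $E$. Thus

$$
\sup f_n\le e^L\inf f_n,\qquad\text{where } L=\log(4b^3M/a).
$$

For $jn\le t<(j+1)n$, monotonicity and homogeneity give $(\inf f_n)^j\le f_t\le b^n(\sup f_n)^j$. So every limit point of $t^{-1}\log f_t(x)$, for any $x$, lies in the interval $[n^{-1}\log\inf f_n,\ n^{-1}\log\sup f_n]$. This interval is contained in $[0,C]$ and has length at most $L/n$. As $n$ is arbitrary, all these limit points equal one number $\lambda(S)$, and (4) follows. ∎

Write $\lambda^u_\alpha=\lambda(S^u_\alpha)$ and $\lambda^*_\alpha=\lambda(S_\alpha)$. Then $\lambda^u_\alpha$ is the cost (1) of $u$, and (3) gives, for every initial state,

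$$
\lambda^*_\alpha\le\lambda_\alpha\le\lambda^u_\alpha. \tag{5}
$$

**LEMMA 2.** *If $\alpha_j\to\alpha$ and $u_j\to u$ $\eta$-a.e., then $\lambda^*_{\alpha_j}\to\lambda^*_\alpha$ and $\lambda^{u_j}_{\alpha_j}\to\lambda^u_\alpha$.*

**Proof.** Let $(S_j,S)$ be either $(S_{\alpha_j},S_\alpha)$ or $(S^{u_j}_{\alpha_j},S^u_\alpha)$. Suppose that $f_j\to f$ boundedly and $\eta$-a.e. By bounded convergence, $Q_{\alpha_j}f_j(x,v_j)\to Q_\alpha f(x,v)$ whenever $v_j\to v$. Since $U$ is compact, $Q_{\alpha_j}f_j(x,\cdot)\to Q_\alpha f(x,\cdot)$ uniformly for each $x$. Hence $S_jf_j\to Sf$ boundedly and $\eta$-a.e.

By induction, $\int S_j^n1\,d\eta\to\int S^n1\,d\eta$ for each $n$. Now (4) gives $\limsup_j|\lambda(S_j)-\lambda(S)|\le2L/n$ for each $n$. ∎

A finite family $u_1,\dots,u_k$ of control functions is called *$\varepsilon$-optimal* if $\min_q\lambda^{u_q}_\alpha\le\lambda_\alpha+\varepsilon$ for all $\alpha\in A$.

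**PROPOSITION 1.** *For every initial state $\lambda_\alpha=\lambda^*_\alpha$, and for every $\varepsilon>0$ there is a finite $\varepsilon$-optimal family. If $U$ is path connected, for example convex, its members can be taken continuous.*

**Proof.** Fix $\alpha$ and put $\rho=\lambda^*_\alpha+\varepsilon/3$ and $f_i=(S_\alpha)^i1$. By (4) there is an $n\ge1$ with $e^{-n\rho}f_n\le1=f_0$. The function $h=\min_{0\le i<n}e^{-i\rho}f_i$ satisfies $e^{-n\rho}\le h\le1$ and

$$
S_\alpha h\le\min_{0\le i<n}e^{-i\rho}f_{i+1}=e^\rho\min_{1\le i\le n}e^{-i\rho}f_i\le e^\rho h .
$$

Take a dense sequence $(w_j)$ in $U$, and let $u(x)$ be the first $w_j$ for which $Q_\alpha h(x,w_j)<e^{\rho+\varepsilon/3}h(x)$. Then $u$ is Borel. Iterating $S^u_\alpha h\le e^{\rho+\varepsilon/3}h$ gives $\lambda^u_\alpha\le\rho+\varepsilon/3$, so

$$
\lambda^u_\alpha<\lambda^*_\alpha+\varepsilon. \tag{6}
$$

Together with (5), this proves that $\lambda_\alpha=\lambda_\alpha^*$.

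Suppose that $U$ is path connected. The function $u$ is a pointwise limit of finitely valued control functions, so by Lemma 2 some finitely valued $u$ satisfies (6). Write it as $\varphi\circ g$, where $\varphi:[0,1]\to U$ is a path through its values and $g:E\to[0,1]$ is Borel. Bounded continuous functions are dense in $L^1(\eta)$, so $g$ is an $\eta$-a.e. limit of continuous $g_j:E\to[0,1]$. By Lemma 2 again, the continuous function $\varphi\circ g_j$ satisfies (6) for large $j$.

Finally, for fixed $u$ the set of $\alpha$ satisfying (6) is open, by Lemma 2. These sets cover the compact space $A$, and a finite subcover gives the family. ∎

**Remark.** Continuous control functions require some condition on $U$. For example, let $E=[0,1]$ with Lebesgue measure, $U=\{0,1\}$, $p\equiv1$ and $c(x,v)=|x-v|$. The continuous control functions are then the two constants, and neither is optimal. Sections 3 and 4 apply to any $(\varepsilon/4)$-optimal family, continuous or not.

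Both adaptive procedures follow one scheme. Given an $(\varepsilon/4)$-optimal family $u_1,\dots,u_k$ and a trial length $m$, the function $u_q$ is used at the times $(q-1)m\le t<qm$. The path

$$
X^{(q)}=(X_{(q-1)m},\dots,X_{qm})
$$

is thus a Markov chain controlled by $u_q$, with some initial distribution. An estimate $\hat\lambda_q$ is computed from this path. From time $T=km$ on, $u_{\hat q}$ is used, where $\hat q$ is the first index that minimizes $\hat\lambda_q$. Put

$$
\delta=\frac{\varepsilon}{4kC}.
$$

**LEMMA 3.** *If $\mathbf P^\alpha_x(|\hat\lambda_q-\lambda^{u_q}_\alpha|>\varepsilon/4)\le\delta$ for $q=1,\dots,k$, then (2) holds.*

**Proof.** For $t>T$, by the Markov property and (4), the conditional expectation in (2) is at most $\exp(CT+L+t\lambda^{u_{\hat q}}_\alpha)$. So the left-hand side of (2) is at most $\mathbf E^\alpha_x\lambda^{u_{\hat q}}_\alpha$. If all $k$ errors are at most $\varepsilon/4$, then

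$$
\lambda^{u_{\hat q}}_\alpha\le\min_q\lambda^{u_q}_\alpha+\varepsilon/2\le\lambda_\alpha+3\varepsilon/4 .
$$

The complementary event has probability at most $k\delta$, so it contributes at most $Ck\delta=\varepsilon/4$. ∎

## 3. ADAPTIVE CONTROL FROM THE OBSERVED COSTS

For a control function $u$, positive integers $N$ and $n$, and a path $z=(z_0,\dots,z_{nN})$, define

$$
\Lambda^u(z)=\frac1N\log\bigg[\frac1n\sum_{j=0}^{n-1}\exp\Big(\sum_{i=jN+1}^{(j+1)N}\gamma c(z_i,u(z_i))\Big)\bigg]. \tag{7}
$$

**LEMMA 4.** *If the parameter is $\alpha$ and $u$ is used, then for every initial distribution*

$$
\mathbf P\Big(|\Lambda^u(X_0,\dots,X_{nN})-\lambda^u_\alpha|>\frac{L+1}N\Big)\le\frac{b^{2N}}n .
$$

**Proof.** Let $Y_j\in[1,b^N]$ be the $j$th exponential in (7), evaluated along the process. It is $\mathcal F_{(j+1)N}$-measurable. Put

$$
Z_j=\mathbf E[Y_j\mid\mathcal F_{jN}]=\mathbf E\big[(S^u_\alpha)^N1(X_{jN+1})\mid\mathcal F_{jN}\big],
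$$

and let $\bar Y$ and $\bar Z$ be the averages over $j=0,\dots,n-1$. By (4), each $Z_j$ lies between $e^{N\lambda^u_\alpha-L}$ and $e^{N\lambda^u_\alpha+L}$, so $|\log\bar Z-N\lambda^u_\alpha|\le L$. Also $\bar Z\ge1$.

The martingale differences $Y_j-Z_j$ are orthogonal, and their variances are at most $b^{2N}/4$. By Chebyshev's inequality, $|\bar Y-\bar Z|\le1/2$ outside an event of probability at most $b^{2N}/n$. In that case $\bar Y/\bar Z\in[1/2,3/2]$, and so $|\log\bar Y-N\lambda^u_\alpha|\le L+1$. ∎

For a given $\varepsilon>0$ the first procedure is as follows.

1. Take an $(\varepsilon/4)$-optimal family $u_1,\dots,u_k$, as provided by Proposition 1.
2. Take integers $N\ge4(L+1)/\varepsilon$ and $n\ge4kC\,b^{2N}/\varepsilon$.
3. Use $u_1,\dots,u_k$ in turn, each for $m=nN$ steps, and put $\hat\lambda_q=\Lambda^{u_q}(X^{(q)})$.
4. From time $T=knN$ on, use $u_{\hat q}$.

**THEOREM 1.** *Under (A1), the control defined by steps 1–4 satisfies (2) with $T=knN$, for every $\alpha\in A$ and every $x\in E$.*

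**Proof.** Step 2 gives $(L+1)/N\le\varepsilon/4$ and $b^{2N}/n\le\delta$. Lemma 4, applied to each $X^{(q)}$, therefore verifies the hypothesis of Lemma 3. ∎

This solves the problem stated in the Introduction.

## 4. ADAPTIVE CONTROL FROM MAXIMUM LIKELIHOOD ESTIMATES

For a control function $u$ and a path $z=(z_0,\dots,z_t)$ of any length, the likelihood of $\beta\in A$ is

$$
G^u_\beta(z)=\prod_{i=0}^{t-1}p(z_i,z_{i+1},\beta,u(z_i)).
$$

The parameter need not be identifiable. However, the parameters that predict a wrong cost have small likelihood.

**LEMMA 5.** *For each $u$ and $\tau>0$ there are $\kappa>0$ and $R<\infty$ such that the following holds for every $m\ge1$, every true parameter $\alpha$ and every initial distribution. If $u$ is used, then outside an event of probability at most $Re^{-\kappa m}$,*

$$
G^u_\beta(X_0,\dots,X_m)<e^{-\kappa m}\,G^u_\alpha(X_0,\dots,X_m)\quad\text{for all $\beta$ with } |\lambda^u_\beta-\lambda^u_\alpha|>\tau. \tag{8}
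$$

**Proof.** Omit the superscript of $G$, and call $\beta$ *wrong* if $|\lambda^u_\beta-\lambda^u_\alpha|>\tau$. Put $\theta=1/(6M)$. Choose $N$ and $n$ with $(L+1)/N\le\tau/2$ and $b^{2N}/n\le\theta^2$, and let $l=nN+1$.

Strings of $l$ states are considered first, with integrals taken with respect to $\eta^{\otimes l}$. On $E^l$, the function $G_\beta$ is the density of the chain with parameter $\beta$ and initial distribution $\eta$. Let $B=\{|\Lambda^u-\lambda^u_\alpha|\le\tau/2\}$. If $\beta$ is wrong, Lemma 4 gives $\int_{B^c}G_\alpha\le\theta^2$ and $\int_BG_\beta\le\theta^2$. The Cauchy–Schwarz inequality on $B$ and on $B^c$ then yields

$$
\int\sqrt{G_\alpha G_\beta}\le2\theta .
$$

The function $G_\beta(z)$ is bounded, and continuous in $\beta$. By bounded convergence and compactness, $A$ has a finite open cover $\mathcal O$, independent of $\alpha$, such that

$$
\int\Big(\sup_{\beta\in O}G_\beta-\inf_{\beta\in O}G_\beta\Big)\le\theta^2\qquad\text{for } O\in\mathcal O .
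$$

The extrema are measurable because they may be taken over a countable dense subset of $O$. Put $H_O=\sup_{\beta\in O}G_\beta$. If $O$ contains a wrong $\beta$, then $\sqrt{H_O}\le\sqrt{G_\beta}+\sqrt{H_O-G_\beta}$ and the Cauchy–Schwarz inequality give

$$
\int\sqrt{G_\alpha H_O}\le3\theta=\frac1{2M}. \tag{9}
$$

Now fix such an $O$, condition on $X_0=z_0$, and let $z=(z_0,\dots,z_m)$. Cut $(z_1,\dots,z_m)$ into $r=\lfloor m/l\rfloor$ consecutive strings $\zeta_1,\dots,\zeta_r\in E^l$ and a remainder. Fewer than $r+l$ transitions are not inside a string. Bounding their densities by $M$ gives, for all $\beta\in O$,

$$
\sqrt{G_\alpha(z)G_\beta(z)}\le F_O(z):=M^{r+l}\prod_{i=1}^r\sqrt{G_\alpha(\zeta_i)H_O(\zeta_i)} .
$$

Let $\kappa=(\log2)/(2l)$. If $G_\beta(z)\ge e^{-\kappa m}G_\alpha(z)$ for some $\beta\in O$, then $G_\alpha(z)\le e^{\kappa m}F_O(z)$. Since $G_\alpha(z_0,\cdot)$ is the density of $(X_1,\dots,X_m)$, by (9) the latter event has probability at most

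$$
e^{\kappa m}\int F_O\,d\eta^{\otimes m}\le e^{\kappa m}M^l2^{-r}\le2M^le^{-\kappa m}.
$$

Summing over the sets $O$ that contain a wrong parameter proves the lemma with $R=2M^l|\mathcal O|$. ∎

For a given $\varepsilon>0$ and initial state $x$ the second procedure is as follows.

1. Take an $(\varepsilon/4)$-optimal family $u_1,\dots,u_k$.
2. Apply Lemma 5 to each $u_q$ with $\tau=\varepsilon/4$, and keep the smallest $\kappa$ and the largest $R$. Take $m$ with $Re^{-\kappa m}\le\delta/2$.
3. Take a compact set $K\ni x$ with $kmM\,\eta(E\setminus K)\le\delta/2$. Take a finite set $A_f\subset A$ such that for each $\alpha\in A$ some $\alpha'\in A_f$ satisfies
$$
p(y,y',\alpha',v)\ge e^{-\kappa}p(y,y',\alpha,v)\qquad\text{for all } y,y'\in K,\ v\in U. \tag{10}
$$
4. Use $u_1,\dots,u_k$ in turn, each for $m$ steps. Let $\hat\alpha_q$ maximize $G^{u_q}_\beta(X^{(q)})$ over $\beta\in A_f$, with ties broken by a fixed ordering. Put $\hat\lambda_q=\lambda^{u_q}_{\hat\alpha_q}$.
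5. From time $T=km$ on, use $u_{\hat q}$.

Step 3 is feasible because $\eta$ is tight and $\log p$ is uniformly continuous on $K\times K\times A\times U$. Every sufficiently fine finite net in $A$ can serve as $A_f$.

**THEOREM 2.** *Under (A1), the control defined by steps 1–5 satisfies (2) with $T=km$, for the given initial state $x$ and every $\alpha\in A$.*

**Proof.** For $t\ge1$ the law of $X_t$ is bounded by $M\eta$. Hence $X_0,\dots,X_T$ all lie in $K$ outside an event of probability at most $\delta/2$. When they do, (10) gives

$$
G^{u_q}_{\hat\alpha_q}(X^{(q)})\ge G^{u_q}_{\alpha'}(X^{(q)})\ge e^{-\kappa m}G^{u_q}_\alpha(X^{(q)}).
$$

For each $q$, outside a further event of probability at most $\delta/2$, the path $X^{(q)}$ satisfies (8). This forces $|\lambda^{u_q}_{\hat\alpha_q}-\lambda^{u_q}_\alpha|\le\varepsilon/4$, and Lemma 3 applies. ∎

**Remark.** In [6] the finite set of parameters is chosen before the trial length. If $E$ is compact the same order is possible here: with $K=E$, one set $A_f$ serves for all $x$ and all large $m$. For noncompact $E$ the set $A_f$ is chosen after $m$, and in return no integrability of $\log p$ is needed.
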